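# Relaxed sensitivity-based coordination with a designed constraint assignment converges globally for smooth strongly convex problems with independent linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sensitivity-based coordination, each constraint is enforced by one local controller, and the other controllers see only its Lagrange multiplier. The iteration can diverge, and its original convergence test involves every active set. We show that convergence can always be obtained by design if the objective is smooth and strongly convex and the constraints are linear with linearly independent rows. A polynomial-time procedure based on relative gains computes a fixed assignment of the constraints, weights for the quadratic local problems, and componentwise relaxation factors. The relaxed iteration then converges linearly from every initial point, for all constraint bounds and under arbitrarily strong coupling. No active sets are enumerated. The guaranteed rate deteriorates rapidly with the number of coupled constraints, and we prove that a superpolynomial loss is unavoidable. For $n$ scalar subsystems with $n$ Gaussian equality constraints, with probability tending to one, every fixed assignment and constant tuning has an accumulated error amplification of at least $\frac12\exp(\sqrt n/40)$.

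*Keywords:* Distributed model predictive control; Sensitivity-based coordination; Coupled constraints; Relative gain; Global convergence

## 1. Introduction

The units of a process plant share utilities and exchange material, so an operating limit often depends on the decisions of several controllers. Distributed model predictive control (DMPC) can treat such a limit by removing it from the local problems and adjusting a price. Gradient methods of this kind converge globally for smooth strongly convex problems with independent linear constraints, see Qu and Li [1]. Alternatively, one controller can be made responsible for the limit and keep it as a hard constraint. This second idea goes back to the interaction prediction principle of Mesarovic et al. [2], which Cohen [3] placed in a general framework.

Scheu and Marquardt [4] introduced sensitivity-driven DMPC (S-DMPC) along the second line. Each controller enforces its own constraints and accounts for the rest of the plant through first-order sensitivities. Their sufficient condition for convergence is a norm inequality that must hold for all active sets. They left open how to tune the method for guaranteed convergence, for which they suggested Wegstein's method [5]. They also asked how to overcome the combinatorial number of active sets and how to derive a suitable decomposition.

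Schneider et al. [6] carried the approach over to moving horizon estimation with coupled inequality constraints. Pierer von Esch et al. [7] proved local convergence for nonconvex programs under a diagonal dominance condition. In [8], the same authors showed by example that proximal terms and damping can both fail for a given decomposition. They therefore transform the update by a matrix that mixes primal and dual steps. This yields local convergence under general coupling, near a regular solution with strict complementarity. A recent overview is [9]. The results in [7,8] cover nonlinear constraints, but only in a neighborhood in which the active set does not change.

The theory of decentralized control suggests that no fixed decomposition should work in general. Assigning constraints to controllers is a pairing problem, and a change of the active set opens or closes loops. Integral control with a negative relative gain [10] cannot remain stable under all such changes, as shown by Grosdidier et al. [11]. Moreover, some plants have no pairing with positive relative gains [12]. Control structures for changing active constraints have recently been studied by Bernardino and Skogestad [13] and by Dirza and Skogestad [14].

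In this paper, we show that the exchange of multipliers removes this obstruction. Suppose that the objective is smooth and strongly convex and that the constraint matrix has full row rank. Then one assignment and one tuning give global linear convergence, whichever constraints become active, and they can be computed in polynomial time (Theorem 6). For quadratic objectives, the local problems and the communication are those of [4]. The only addition is a componentwise relaxation of Wegstein type with constant factors in $(0,1]$.

The relaxation factors may be extremely small. Our second result shows that poor worst-case performance is inherent in the method. For Gaussian equality constraints and scalar subsystems, no fixed assignment and constant tuning achieves both polynomial overshoot and polynomial convergence time (Theorem 7).

Several tools are classical. Stabilization by widely separated diagonal gains is due to Fisher and Fuller [15], see also Ballantine [16]. McFadden [17] developed it for nonlinear adjustment processes, and Lemma 10 is a quantitative nonsmooth version of that idea. The new steps are the assignment rule and Lemma 9, which establishes the required sign conditions for all active sets at once. The lower bound uses Schur coordinates as in Edelman [18] and logarithmic energy as in Ben Arous and Zeitouni [19].

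Section 2 formulates the problem. Section 3 contains the algorithm, its design and both theorems. Section 4 treats the closed loop, Section 5 gives an example, and Section 6 concludes. The two main proofs are in the appendices.

## 2. Optimal control problem formulation

Consider a linear plant with $N$ subsystems, a finite horizon, and linear constraints on states and inputs. Parameterizing the inputs and eliminating the states, as in [4], gives

$$
\min_p\ \Phi(p)=\sum_{i=1}^N\Phi_i(p)\qquad\text{s.t.}\quad D_rp\in K_r,\quad r=1,\dots,m. \tag{1}
$$

The vector $p\in\mathbb R^n$ stacks the parameters $p_i$ of the controllers. The row $D_r$ of the matrix $D$ is partitioned accordingly into pieces $D_{r,i}$. Each $K_r$ is a nonempty closed interval, so one row can describe an equality, a one-sided bound or a two-sided bound. In linear-quadratic control, the plant state changes only the linear term of $\Phi$ and the positions of the intervals, apart from a constant in $\Phi$. We use the Lagrange function $\Phi(p)-\lambda^TDp$, so that at the solution $-\lambda_r$ lies in the normal cone of $K_r$ at $D_rp$.

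**Assumption 1.** The functions $\Phi_i$ are convex and differentiable. Their sum is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$.

**Assumption 2.** The matrix $D$ has full row rank.

Assumption 2 is necessary for a result that covers all intervals, because otherwise (1) is infeasible for some of them. It also follows from condition (9) of [4] applied to the set of all constraints. A constraint softened by its own quadratically penalized slack variable is independent of all other rows.

If $m<n$, we append unit rows with $K_r=\mathbb R$ until $D$ is nonsingular. This does not change the problem, so from now on $m=n$. A row is *separable* if it involves only one $p_i$, and *coupled* otherwise. The $s$ separable rows are numbered first. The $q=n-s$ coupled rows follow in any order.

Norms are Euclidean or spectral, $e_r$ is a unit vector, and $X_{[r]}$ is the leading $r\times r$ submatrix of $X$.

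## 3. Distributed optimization strategy

### 3.1. Sensitivity-based coordination with relaxation

An *assignment* $\sigma$ gives each row $r$ an owner $\sigma(r)\in\{1,\dots,N\}$. Let $\Pi_i$ be the coordinate projector onto the variables of controller $i$. Let $T$ be the matrix with rows $T_r=D_r\Pi_{\sigma(r)}$.

The assignment is *admissible* if $T$ is nonsingular, which corresponds to Assumption 4 of [4]. In that case $T$ is block diagonal up to the order of its rows. The entries $y_r$ of $y=Tp$ with $\sigma(r)=i$ are then coordinates for $p_i$.

**Algorithm 3.** Given are an admissible assignment, matrices $M_i\succ0$, and factors $\alpha_r,\beta_r$.

1. Choose any $p^{[0]}$ and $\lambda^{[0]}$, and set $k=0$.
2. Exchange $p^{[k]}$ and $\lambda^{[k]}$.
3. Every controller $i$ solves

$$
\begin{aligned}
\min_{\Delta p_i}\quad&\tfrac12\Delta p_i^TM_i\Delta p_i+\Big[\nabla_i\Phi(p^{[k]})-\sum_{r:\,\sigma(r)\ne i}\lambda_r^{[k]}D_{r,i}^T\Big]^T\Delta p_i\\
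\text{s.t.}\quad&D_rp^{[k]}+D_{r,i}\Delta p_i\in K_r\quad\text{for all $r$ with }\sigma(r)=i,
\end{aligned} \tag{2}
$$

and obtains multipliers $\hat\lambda_r$ for its rows.

4. Every controller updates its own coordinates and multipliers by

$$
y_r^{[k+1]}=y_r^{[k]}+\alpha_rT_r\Delta p,\qquad
\lambda_r^{[k+1]}=\lambda_r^{[k]}+\beta_r(\hat\lambda_r-\lambda_r^{[k]}), \tag{3}
$$

and recovers its part of $p^{[k+1]}=T^{-1}y^{[k+1]}$.

5. Increase $k$ and return to step 2.

By admissibility, (2) is always feasible and has a unique primal-dual solution. For quadratic $\Phi_i$, it is the local problem (8) of [4] with proximal matrix $\Omega_i=M_i-\nabla^2_{ii}\Phi_i$. The choice $\alpha_r=\beta_r=1$ then gives the original method. For nonquadratic objectives, (2) replaces the controller's own cost by a quadratic model.

### 3.2. Assignment of the constraints and tuning

The design truncates one row at a time to the variables of its owner. The relative gains are recomputed after each truncation.

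**Algorithm 4.** Given are $D$, $\mu$ and $L$.

1. Assign each separable row to the controller that it involves. Set $D^{(n)}=D$.
2. For $r=n,n-1,\dots,s+1$, compute

$$
w_r=(D^{(r)})^{-1}e_r,\qquad \gamma_r=\max_iD_r\Pi_iw_r. \tag{4}
$$

Let $\sigma(r)$ attain the maximum. Obtain $D^{(r-1)}$ from $D^{(r)}$ by replacing row $r$ with $T_r$.

3. Set $T=D^{(s)}$ and $G=DT^{-1}$. Choose $\operatorname{diag}(M_1,\dots,M_N)=\omega T^TT$, where

$$
\omega\ge 2L\|T^{-1}\|^2,\qquad \omega\ge\frac{L\|w_r\|^2}{2\gamma_r}\quad(r>s). \tag{5}
$$

4. Choose

$$
\chi\ge\max\Big\{\frac{\omega\|T\|^2}{\mu},\ \|G\|,\ \max_r\|G_{[r]}^{-1}\|\Big\},\qquad \Lambda=(2\chi)^9,\qquad 0<\varepsilon\le(2\Lambda)^{-10}. \tag{6}
$$

5. Set $\alpha_r=\beta_r=1$ for $r\le s$, and

$$
\beta_{s+j}=\varepsilon^{2j-1},\qquad\alpha_{s+j}=\varepsilon^{2j},\qquad j=1,\dots,q. \tag{7}
$$

**Lemma 5.** Under Assumption 2, Algorithm 4 is well defined, its assignment is admissible, and $\gamma_r\ge1/N$. For $r\ge s$, the matrix $G_{[r]}^{-1}$ is the leading $r\times r$ block of $T(D^{(r)})^{-1}$.

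**Proof.** Suppose $D^{(r)}$ is nonsingular. The $N$ gains in (4) sum to $D_rw_r=1$, so $\gamma_r\ge1/N$. The matrix $D^{(r-1)}(D^{(r)})^{-1}$ differs from the identity only in row $r$, where its diagonal entry is $\gamma_r$. Hence

$$
\det D^{(r-1)}=\gamma_r\det D^{(r)}\ne0. \tag{8}
$$

By induction, $T$ is nonsingular. The last claim follows from

$$
D^{(r)}T^{-1}=\begin{bmatrix}G_{[r]}&*\\0&I\end{bmatrix}.
$$

For $r\le s$, row $r$ of $G$ is $e_r^T$, so $G_{[r]}=I$. □

### 3.3. Convergence analysis

Let $z$ collect $y=Tp$ and the scaled multipliers $\lambda_r/\omega$ of the coupled rows. Let $z^*$ be its value at the solution of (1).

**Theorem 6.** Let $D$ satisfy Assumption 2, and let Algorithm 3 be designed by Algorithm 4. For every objective satisfying Assumption 1, all nonempty closed intervals $K_r$, and every initial point,

$$
\|z^{[k]}-z^*\|\le C(1-\rho)^k\|z^{[0]}-z^*\|,\qquad C=(2\Lambda)^{8q+4},\quad\rho=\frac{\varepsilon^{2q}}{2\Lambda}. \tag{9}
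$$

In addition:

(a) The separable constraints hold for all $k\ge1$, and their multipliers converge at the same linear rate.

(b) If the $\Phi_i$ are quadratic, the proximal matrices $\Omega_i$ are positive definite.

(c) For rational $D,\mu,L$, the design can be computed in polynomial time.

(d) Let $\kappa=\|D\|\|D^{-1}\|$ for the completed square matrix. With the smallest $\omega,\chi$ and the largest $\varepsilon$ allowed,

$$
\log(C/\rho)=O\big((q+1)^2\log(2N\kappa)+(q+1)\log(L/\mu)\big).
$$

The proof is given in Appendix A. It requires neither weak coupling nor strict complementarity. The $q+1$ scalar inequalities (5) and the bound (6) take the place of a test over all active sets.

The constants in (6) are crude, but $\varepsilon$ can be adapted online. Let $R_k$ be the norm of the unrelaxed step in $z$. By Lemma 9, $R_k$ and $\|z^{[k]}-z^*\|$ differ by at most a factor $\Lambda$. If (6) holds, then (9) implies

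$$
R_k\le\varepsilon^{-q-1}(1-\varepsilon^{2q+1})^kR_0 .
$$

One may therefore start with $\varepsilon=1/2$, and halve $\varepsilon$ and restart whenever this inequality fails. At most $10\log_2(2\Lambda)$ restarts occur, and the last run converges linearly.

### 3.4. A limit on all fixed designs

Let there be $n$ controllers with one variable each, and let all $n$ constraints be equalities. An admissible assignment is then a permutation, and the constraint in (2) determines $\Delta p_i$. Thus

$$
p^{[k]}-p^*=S^k(p^{[0]}-p^*),\qquad S=I-WD, \tag{10}
$$

where $W_{\sigma(r),r}=\alpha_r/D_{r,\sigma(r)}$ and the other entries of $W$ vanish. The objective, the weights $M_i$ and the factors $\beta_r$ do not enter. The same recursion applies to inequalities as long as all of them are active.

**Theorem 7.** In this setting, let $D$ have independent normal entries with mean $0$ and variance $1/n$. With probability tending to one as $n\to\infty$, we have $\kappa\le n^2$ and

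$$
\sum_{k=0}^\infty\|S^k\|\ \ge\ \tfrac12\exp(\sqrt n/40)
$$

simultaneously for all admissible assignments and all real $\alpha_1,\dots,\alpha_n$.

The proof is given in Appendix B. In particular, any estimate $\|S^k\|\le C(1-\rho)^k$ with $0<\rho\le1$ has $C/\rho\ge\frac12\exp(\sqrt n/40)$. This holds even if the design is optimized with full knowledge of $D$. Since (10) also describes decentralized integral control of a static plant, the same limit applies to every pairing and tuning of such a controller.

## 4. Sensitivity-driven distributed model predictive control

The design does not depend on the plant state, so it is computed once. At sample $h$, the controllers measure $x(h)$ and perform $I$ iterations of Algorithm 3, starting from the previous result. They obtain $z(h)$ and $p(h)$ and apply the first input move. We write the sampled plant as $x(h+1)=A_dx(h)+B_dp(h)$.

**Corollary 8.** Under the hypotheses of Theorem 6, let $\Phi$ be quadratic with a fixed Hessian. Let its linear term and the translations of the intervals depend linearly on $x$. Suppose that the centralized closed loop $\varphi(x)=A_dx+B_dp^*(x)$ is globally exponentially stable at the origin. Then there is $I_0$ such that, for every $I\ge I_0$, both $x(h)$ and $z(h)-z^*(x(h))$ tend to zero exponentially from all initial values.

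**Proof.** We use the small-gain argument of time-distributed optimization [20]. The map $F$ of Appendix A is Lipschitz in $x$, uniformly in $z$. Lemma 9 gives $\|z-z'\|\le\Lambda\|F(z)-F(z')\|$. Hence $z^*(\cdot)$ and $\varphi$ are globally Lipschitz.

Choose $t$ with $\|\varphi^t(x)\|\le\|x\|/2$, and set $U(x)=\sum_{j=0}^{t-1}\|\varphi^j(x)\|$. This function is Lipschitz, is at least $\|x\|$, and satisfies $U(\varphi(x))\le aU(x)$ for some $a<1$. Put $U_h=U(x(h))$ and $d_h=\|z(h)-z^*(x(h))\|$. By (9), there is a constant $c$, independent of $I$, such that

$$
U_{h+1}\le aU_h+cd_h,\qquad d_{h+1}\le c(1-\rho)^I(U_h+d_h).
$$

For large $I$, the nonnegative matrix of this recursion has spectral radius below one. □

## 5. Case study: a plant without a positive pairing

Consider three scalar controllers with $\Phi_i=p_i^2/2$. The constraint matrix and its relative gain array are

$$
D=\begin{bmatrix}1&4&3\\4&1&3\\1&1&1\end{bmatrix},\qquad
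D\circ D^{-T}=\frac13\begin{bmatrix}-2&-4&9\\-4&-2&9\\9&9&-15\end{bmatrix}.
$$

### 5.1. The original iteration

Rows 1 and 2 have their only positive relative gain in the same column. Every admissible assignment therefore uses a negative one.

With all constraints active and no relaxation, the error in $y$ is multiplied by $I-G$ in each iteration. For the three odd permutations, $\det G<0$. For the identity, $G$ has the eigenvalue $-3$. For both cyclic permutations, the characteristic polynomial of $G$ is $\tau^3-3\tau^2+\frac76\tau-\frac14$, which has a root above $2$. The original iteration is thus unstable for every admissible assignment and all $\Omega_i$.

### 5.2. The designed iteration

Breaking the first tie in favor of controller 1, Algorithm 4 gives:

| Row $r$ | $w_r^T$ | Gains $D_r\Pi_iw_r$ | Owner |
|---|---|---|---|
| 3 | $(3,\,3,\,-5)$ | $(3,\,3,\,-5)$ | 1 |
| 2 | $(0,\,-1/3,\,4/9)$ | $(0,\,-1/3,\,4/3)$ | 3 |
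| 1 | $(0,\,1/4,\,0)$ | $(0,\,1,\,0)$ | 2 |

Condition (5) becomes $\omega\ge43/6$. The principal minor of $G$ for the rows $\{2,3\}$ is $-1/3$, so these two loops alone would be unstable under integral control.

To see why coordination still converges, let constraint 3 be active, hold $y_3$ fixed, and let the variables of rows 1 and 2 settle. The slope of $\lambda_3-\hat\lambda_3$ with respect to $\lambda_3$ must be positive for $\lambda_3$ to settle as well. Its values are:

| Other active rows | none | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| Slope | $2\omega+1$ | $(\omega+18)/25$ | $(2\omega-3)/5$ | $1/3$ |

When a faster constraint is inactive, the remaining freedom lets the other controllers respond to $\lambda_3$. By convexity this response has a stabilizing sign, and $\omega$ amplifies it. When there is no response, the slope is $1/\gamma_3$, which the assignment has made positive.

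## 6. Conclusions

For smooth strongly convex problems with independent linear constraints, sensitivity-based coordination with componentwise relaxation can always be designed to converge globally. The design takes polynomial time and serves all active sets. For this problem class, this answers the questions of [4] on tuning, combinatorial complexity and the assignment of constraints.

The result guarantees convergence, but not speed. Theorem 7 shows that fixed assignments with constant factors cannot be efficient on large Gaussian constraint matrices, although a gap remains between the upper and lower bounds. Coupled constraints are in general satisfied only in the limit. Nonlinear constraints, whose relative gains may change sign, are not covered.

## Appendix A. Proof of Theorem 6

### A.1. Explicit form of the iteration

Set $\nu=\lambda/\omega$, $f(y)=\Phi(T^{-1}y)/\omega$ and $K=\prod_rK_r$. Define

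$$
c=Gy,\qquad g=\nabla f(y)-G^T\nu .
$$

Stationarity in the problems (2) reads

$$
\omega T^TT\Delta p+\nabla\Phi(p)-D^T\lambda-T^T(\hat\lambda-\lambda)=0.
$$

With $\Delta y=T\Delta p$ and $\Delta\nu=(\hat\lambda-\lambda)/\omega$, this is $\Delta\nu=\Delta y+g$. Moreover, $-(\nu+\Delta\nu)$ is normal to $K$ at $c+\Delta y$. Hence $c+\Delta y=\operatorname{proj}_K(c-g-\nu)$, and

$$
F^y:=-\Delta y=c-\operatorname{proj}_K(c-g-\nu),\qquad F^\nu:=-\Delta\nu=F^y-g. \tag{A.1}
$$

Both maps vanish exactly at the primal-dual solution of (1).

For $r\le s$, row $r$ of $G$ is $e_r^T$. Thus $\nu_r$ enters $g$ only through the term $-\nu_r$ in $g_r$. It follows that $g+\nu$, $F^y$, and the coupled entries of $F^\nu$ do not depend on $\nu_1,\dots,\nu_s$. Arrange the remaining variables in blocks,

$$
z_0=(y_1,\dots,y_s),\qquad z_{2j-1}=\nu_{s+j},\qquad z_{2j}=y_{s+j}\quad(j=1,\dots,q),
$$

and arrange the corresponding entries of (A.1) as $F=(F_0,\dots,F_{2q})$. If $s=0$, block $0$ is empty and its determinant is taken as $1$. Algorithm 3 becomes

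$$
z_l^+=z_l-\varepsilon^lF_l(z),\qquad l=0,\dots,2q. \tag{A.2}
$$

Let $\mathcal H$ be the convex set of matrices $\omega^{-1}T^{-T}\hat HT^{-1}$ with $\hat H$ symmetric and $\mu I\preceq\hat H\preceq LI$. By (5) and (6), we have $\chi\ge2$, and every $H\in\mathcal H$ satisfies

$$
\chi^{-1}I\preceq H\preceq\tfrac12I,\qquad (Tw_r)^TH(Tw_r)\le2\gamma_r\quad(r>s). \tag{A.3}
$$

Write $\delta$ for the difference of a quantity between two points. Then $\delta(\nabla f)=H\delta y$ for some $H\in\mathcal H$. For twice continuously differentiable $f$, take the Hessian averaged over the segment. The general case follows by mollification and compactness of $\mathcal H$.

A projection onto an interval has difference quotients in $[0,1]$. Therefore, for some $\Theta=\operatorname{diag}(\theta_r)$ with $0\le\theta_r\le1$,

$$
\begin{aligned}
\delta F^y&=(I-\Theta)\delta c+\Theta(\delta g+\delta\nu),&\qquad\delta c&=G\delta y,\\
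\delta F^\nu&=(I-\Theta)(\delta c-\delta g)+\Theta\delta\nu,&\delta g&=H\delta y-G^T\delta\nu .
\end{aligned} \tag{A.4}
$$

For arbitrary $H\in\mathcal H$ and such $\Theta$, these equations define a linear map $\delta F=J\delta z$. It does not depend on the choice of $\delta\nu_1,\dots,\delta\nu_s$. Let $\mathcal J$ be the set of all these matrices. We have shown that

$$
\text{for all }z,z'\text{ there is }J\in\mathcal J\text{ with }F(z)-F(z')=J(z-z'). \tag{A.5}
$$

### A.2. Leading minors for all active sets

Let $J_l$ be the principal submatrix of $J$ on the blocks $0,\dots,l$.

**Lemma 9.** Every $J\in\mathcal J$ satisfies

$$
\|J\|\le\Lambda,\qquad\|I-J_0\|\le1-1/\Lambda,\qquad\det J_l>0,\qquad\|J_l^{-1}\|\le\Lambda\quad\text{for all }l. \tag{A.6}
$$

**Proof.** *Norm bounds.* Let $\|\delta z\|\le1$ and take $\delta\nu_1=\dots=\delta\nu_s=0$. Both $\delta F^y$ and $\delta F^\nu$ have norm at most $\chi+(\frac12+\chi)+1\le3\chi$. Hence $\|J\|\le5\chi$. Also $I-J_0=\Theta_{[s]}(I-H_{[s]})$, which has norm at most $1-1/\chi$.

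*Even indices.* Let $r=s+j$ with $0\le j\le q$. Let $\delta z$ be supported on the blocks $0,\dots,2j$, with $\|J_{2j}\delta z\|\le1$. Choose $\delta\nu_1,\dots,\delta\nu_s$ so that $\delta g_1=\dots=\delta g_s=0$. Then $\delta y$ and $\delta\nu$ are supported on $1,\dots,r$. For $i\le r$, define

$$
\zeta_i=(1-\theta_i)\delta c_i+\theta_i\delta\nu_i .
$$

For $i\le s$, we have $\zeta_i=\delta F_i^y$. For $s<i\le r$, we have

$$
\zeta_i=(1-\theta_i)\delta F^y_i+\theta_i\delta F_i^\nu,\qquad \delta g_i=\delta F_i^y-\delta F_i^\nu .
$$

Thus $\|\zeta\|\le1$ and $\|(\delta g_1,\dots,\delta g_r)\|\le2$. Since $\zeta_i$ lies between $\delta c_i$ and $\delta\nu_i$, the product $(\delta c_i-\zeta_i)(\delta\nu_i-\zeta_i)$ is nonpositive. Hence

$$
\delta c_i\,\delta\nu_i\le\zeta_i(\delta c_i+\delta\nu_i). \tag{A.7}
$$

Put $Y=\|\delta y\|$. The first $r$ equations for $\delta g$ and the bound $\|G_{[r]}^{-1}\|\le\chi$ give $\|\delta\nu\|\le\chi(Y/2+2)$. Consequently,

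$$
\frac{Y^2}{\chi}\le\delta y^TH\delta y=\delta y^T\delta g+\delta\nu^T\delta c\le2Y+\chi Y+\chi(Y/2+2)\le\tfrac52\chi Y+2\chi .
$$

This implies $Y\le3\chi^2$, then $\|\delta\nu\|\le2\chi^3$, and finally $\|\delta z\|\le3\chi^3$. So $J_{2j}$ is nonsingular and $\|J_{2j}^{-1}\|\le3\chi^3$.

*Odd indices.* Let $r=s+j$ with $j\ge1$, and let $P$ be the scalar Schur complement of $J_{2j-2}$ in $J_{2j-1}$. Take the vector $\delta z$ supported on the blocks $0,\dots,2j-1$ for which $\delta\nu_r=1$ and $\delta F_0,\dots,\delta F_{2j-2}$ vanish. Then

$$
P=\delta F_r^\nu=(1-\theta_r)(\delta c_r-\delta g_r)+\theta_r .
$$

Choose $\delta\nu_1,\dots,\delta\nu_s$ as before. For $i<r$, we now have $\delta g_i=\zeta_i=0$, so $\delta c_i\delta\nu_i\le0$ by (A.7). Since $\delta y$ is supported on $1,\dots,r-1$, the number $a=(\delta y^TH\delta y)^{1/2}$ satisfies

$$
a^2=\delta y^T\delta g+\delta\nu^T\delta c\le\delta c_r. \tag{A.8}
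$$

Let $v=Tw_r$, so that $v_r=\gamma_r$. The equation $D^{(r)}w_r=e_r$ gives $v_i=0$ for $i>r$, $(Gv)_i=0$ for $i<r$, and $(Gv)_r=1$. With (A.3), we obtain

$$
\gamma_r\delta g_r=v^T\delta g=v^TH\delta y-1\le a\sqrt{2\gamma_r}-1. \tag{A.9}
$$

Combining (A.8) and (A.9) and completing the square gives

$$
\delta c_r-\delta g_r\ \ge\ a^2-a\sqrt{2/\gamma_r}+\frac1{\gamma_r}\ \ge\ \frac1{2\gamma_r}.
$$

By Lemma 5, $\gamma_r$ is an entry of $G_{[r]}^{-1}$, so $\gamma_r\le\chi$. Hence $P\ge1/(2\chi)$. The block inverse formula yields

$$
\|J_{2j-1}^{-1}\|\le3\chi^3+2\chi\big(1+(15\chi^4)^2\big)\le(2\chi)^9 .
$$

*Signs.* Each $\det J_l$ is continuous and nonzero on the connected set of pairs $(H,\Theta)$. At $\Theta=I$, we have $\delta F^\nu=\delta\nu$. After a simultaneous permutation of rows and columns, $J_l$ is then block triangular. Its diagonal blocks are an identity and a principal submatrix of $H$, so its determinant is positive. □

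### A.3. Separation of time scales

**Lemma 10.** Let $z=(z_0,\dots,z_d)$ with scalar $z_1,\dots,z_d$. Let $F$ satisfy (A.5) for a family of matrices obeying (A.6), with $\Lambda\ge1$. Then $F$ has a unique zero $z^*$. For $0<\varepsilon\le(2\Lambda)^{-10}$, the iteration $z_l^+=z_l-\varepsilon^lF_l(z)$ satisfies

$$
\|z^{[k]}-z^*\|\le(2\Lambda)^{4d+4}\Big(1-\frac{\varepsilon^d}{2\Lambda}\Big)^k\|z^{[0]}-z^*\| .
$$

**Proof.** Put $b=2\Lambda^2$. If $F_0,\dots,F_l$ vanish at both $z$ and $z'$, then (A.5) and (A.6) give

$$
\|z-z'\|\le b\,\|z_{>l}-z'_{>l}\|. \tag{A.10}
$$

We claim that for each $z$ there is a point $\Psi_l(z)$ that agrees with $z$ in the blocks above $l$ and at which $F_0,\dots,F_l$ vanish. By (A.10), it is unique and is a $b$-Lipschitz function of $z_{>l}$.

For $l=0$, it exists because $z_0\mapsto z_0-F_0(z)$ is a contraction. For $l\ge1$, fix $z_{>l}$ and consider the scalar function $z_l\mapsto F_l(\Psi_{l-1}(z))$. By (A.5), each of its difference quotients is a Schur complement $P=\det J_l/\det J_{l-1}>0$. Since $1/P$ is an entry of $J_l^{-1}$, we have

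$$
1/\Lambda\le P\le\Lambda+\Lambda^3 .
$$

The function is therefore continuous and onto $\mathbb R$, which proves the claim. In particular, $z^*=\Psi_d(z)$ is the unique zero of $F$.

Let $\Psi_{-1}$ be the identity, and define

$$
E_l(z)=z_l-\Psi_l(z)_l,\qquad u=(2\Lambda)^4,\qquad V(z)=\max_lu^{-l}\|E_l(z)\| .
$$

We have $\|\Psi_{l-1}(z)-\Psi_l(z)\|\le b\|E_l(z)\|$, by (A.10) for $l\ge1$ and directly for $l=0$. Summing gives

$$
\|z-\Psi_l(z)\|\le2bu^lV(z). \tag{A.11}
$$

Since $F$ is $\Lambda$-Lipschitz, it follows that

$$
\|F_l(z)\|\le2\Lambda bu^lV(z),\qquad\|F_l(z)-F_l(\Psi_{l-1}(z))\|\le2\Lambda bu^{l-1}V(z).
$$

Furthermore, $F_l(\Psi_{l-1}(z))=PE_l(z)$, with $P$ as above for $l\ge1$ and $P=J_0$ for $l=0$. In both cases, $\|I-\varepsilon^lP\|\le1-\varepsilon^l/\Lambda$. As $\varepsilon u\le1/2$, we also have

$$
\|\Psi_l(z^+)-\Psi_l(z)\|\le b\sum_{i>l}\varepsilon^i\|F_i(z)\|\le4\Lambda b^2(\varepsilon u)^{l+1}V(z).
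$$

Insert these estimates into the identity

$$
E_l(z^+)=(I-\varepsilon^lP)E_l(z)-\varepsilon^l\big[F_l(z)-F_l(\Psi_{l-1}(z))\big]+\big[\Psi_l(z)-\Psi_l(z^+)\big]_l .
$$

The result is

$$
u^{-l}\|E_l(z^+)\|\le\Big[1-\varepsilon^l\Big(\frac1\Lambda-\frac{2\Lambda b}u-4\Lambda b^2u\varepsilon\Big)\Big]V(z).
$$

Each of the two terms subtracted from $1/\Lambda$ is at most $1/(4\Lambda)$. Hence $V(z^+)\le(1-\varepsilon^d/(2\Lambda))V(z)$.

Finally, (A.11) gives $\|z-z^*\|\le2bu^dV(z)$, and $\Psi_l(z^*)=z^*$ gives $V(z)\le2b\|z-z^*\|$. The product of these two constants is $(2\Lambda)^{4d+4}$. □

### A.4. Completion of the proof

Lemmas 9 and 10 with $d=2q$ prove (9).

(a) For $r\le s$, we have $c_r=y_r$ and $\alpha_r=\beta_r=1$. Thus $y_r^+=c_r+\Delta y_r\in K_r$. The multiplier $\nu_r^+=(g+\nu)_r-F_r^y$ is a Lipschitz function of $z$ and takes its optimal value at $z^*$.

(b) By (5), $M_i\succeq2LI$. Convexity of all $\Phi_j$ gives $\nabla^2_{ii}\Phi_i\preceq LI$.

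(c) The design inverts $q+1$ matrices whose entries are zero or entries of $D$. The norms in (5) and (6) can be bounded by sums of absolute values of entries. All resulting numbers, including $\varepsilon^{2q}$, have polynomial bit length.

(d) The smallest admissible $\chi$ is invariant under scaling of $D$, so let $\|D\|=1$. Then $\|T\|\le1$ and $\|D^{(r)}\|\le2$. The matrix $D^{(r)}D^{-1}$ has norm at most $2\kappa$. It is block lower triangular with diagonal blocks $I$ and $Z$, where $Z$ has order at most $q$. By (8), $\det Z\ge N^{-q}$, and hence $\|Z^{-1}\|\le N^q(2\kappa)^{q-1}$. It follows that

$$
\|(D^{(r)})^{-1}\|\le\xi:=3\kappa(2N\kappa)^q .
$$

This also bounds $\|T^{-1}\|$, $\|w_r\|$, $\|G\|$ and $\|G_{[r]}^{-1}\|$. Thus $\chi\le2N\xi^2L/\mu$. Since $\log(C/\rho)=O((q+1)\log\chi)$, the claim follows. □

## Appendix B. Proof of Theorem 7

We first bound the probability that one fixed design is stable, and then take a union bound over a grid of designs.

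**Lemma 11.** Let $n\ge4$ and $\eta\ge\log n$. Let $X$ be a random real $n\times n$ matrix whose density $\psi$ satisfies $\psi(XU)=\psi(X)$ for all orthogonal $U$. Consider the event that $\|X\|\le e^\eta$ and that all eigenvalues of $X$ have positive real part and modulus at least $e^{-\eta}$. Its probability is at most

$$
\exp\Big(4n\eta-\frac{n^2}{128\eta}\Big).
$$

**Proof.** *Step 1: Schur coordinates.* Fix a sequence of block sizes 1 and 2 with sum $n$. There are at most $2^n$ such types. An invariant flag of $X$ of this type corresponds to a representation

$$
X=O(B+Z)O^T,
$$

where $O$ is orthogonal, $B$ is block diagonal, and $Z$ is strictly block upper triangular. The matrix $O$ is determined up to block diagonal orthogonal factors. The blocks of $B$ are arbitrary real matrices.

Up to a constant, the Jacobian of this parameterization is

$$
V(B)={\prod}'\,|\tau_j-\tau_k| .
$$

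Here $\tau_1,\dots,\tau_n$ are the eigenvalues of $B$, and a prime denotes unordered pairs from different blocks. To verify this, let $A=O^TdO$, so that

$$
O^T(dX)O=dB+dZ+A(B+Z)-(B+Z)A.
$$

For $i>l$, block $(i,l)$ equals $A_{il}B_l-B_iA_{il}$ plus terms involving blocks of $A$ farther below the diagonal. The differential is therefore block triangular, and the determinants of these Sylvester operators give $V$.

Define $m(B)=c_0\iint\psi(O(B+Z)O^T)\,dZ\,dO$, where $dO$ is Haar measure and $c_0$ is the normalizing constant of the parameterization. Let $\mathcal B$ be a measurable set invariant under blockwise orthogonal similarity. By the area formula, $\int_{\mathcal B}Vm\,dB$ is the expected number of invariant flags of the given type with $B\in\mathcal B$. Almost surely $X$ has simple eigenvalues, and hence at most $n!$ such flags. Thus $\int Vm\,dB\le n!$.

For block diagonal orthogonal $U$, the substitution $Z\mapsto ZU$ and the invariance of $\psi$ give $m(BU)=m(B)$. We use two random choices of $U$, each independent from block to block:

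- In $U_1$, each block is $\pm I$ with equal probability.
- In $U_2$, each scalar block is a random sign and each $2\times2$ block is a uniform rotation.

Put $V_i(B)=\mathbb E\,V(BU_i)$. The invariance of $m$ and the Cauchy–Schwarz inequality give

$$
\int\sqrt{V_1V_2}\;m\,dB\le n!. \tag{B.1}
$$

From now on, let $\mathcal B$ consist of those $B$ that satisfy the conditions of the event, have simple eigenvalues, and have nonreal eigenvalues in each $2\times2$ block. By the real Schur decomposition, the probability of the event is at most the sum of $\int_{\mathcal B}Vm\,dB$ over all types.

*Step 2: comparison with the randomized spectra.* Fix $B\in\mathcal B$. Write $\tau_j=r_je^{\mathrm i\theta_j}$ with $|\theta_j|<\pi/2$, and put $r_{jk}=\max(r_j,r_k)$. A double prime denotes unordered pairs of real eigenvalues.

The spectrum of each block is closed under conjugation. Also, $|\tau_j+\bar\tau_k|\ge|\tau_j-\tau_k|$, because the real parts are positive. Jensen's inequality gives

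$$
\log V_1\ge\frac12{\sum}'\log\big(|\tau_j-\tau_k||\tau_j+\bar\tau_k|\big)\ge\log V+\frac12{\sum}''\log\frac{r_j+r_k}{|r_j-r_k|}. \tag{B.2}
$$

Now consider a $2\times2$ block with determinant $r^2$. After multiplication by a rotation through $\phi$, its determinant is unchanged and its trace is $a\cos(\phi-\phi_0)$. Here $a$ is the sum of its singular values, so $2r\le a\le2e^\eta$. For uniform $\phi$, the trace has density at least $1/(\pi a)$ on $(-a,a)$. The eigenvalues are therefore $re^{\pm\mathrm i\theta}$ with a density in $\theta\in(0,\pi)$ of at least $e^{-2\eta}\sin\theta/\pi$.

We insert this lower bound and apply Jensen's inequality with respect to uniform angles and signs. The mean of $\log\sin\theta$ is $-\log2$. The mean of $\log|re^{\mathrm i\theta}-\tau|$ over the circle is $\log\max(r,|\tau|)$. Since there are at most $n/2$ rotated blocks,

$$
\log V_2\ge{\sum}'\log r_{jk}+\frac12{\sum}''\log\frac{|r_j^2-r_k^2|}{r_{jk}^2}-2n\eta. \tag{B.3}
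$$

The double-primed terms in (B.2) and (B.3) add up to ${\sum}''\log((r_j+r_k)/r_{jk})\ge0$. Hence

$$
\log(V_1V_2)\ge2\log V+\mathcal E-2n\eta,\qquad\mathcal E:=-{\sum}'\log\frac{|\tau_j-\tau_k|}{r_{jk}}. \tag{B.4}
$$

*Step 3: the energy of a spectrum in a half-plane.* Put $t_j=\log r_j\in[-\eta,\eta]$ and

$$
v_{jk}=e^{-|t_j-t_k|}e^{\mathrm i(\theta_j-\theta_k)},\qquad x=1-1/n.
$$

Then $\mathcal E=-{\sum}'\log|1-v_{jk}|$. For $|v|\le1$,

$$
|1-xv|^2-x|1-v|^2=(1-x)(1-x|v|^2)\ge0 .
$$

Thus $-\log|1-v|\ge-\log|1-xv|-1/n$. At most $2n$ ordered pairs lie in a common block, counting $j=k$, and $|1-xv|\ge1/n$ for each of them. Completing the sum and expanding the logarithm gives

$$
\mathcal E\ge\frac12\sum_{l\ge1}\frac{x^l}lQ_l-n\log n-\frac n2,\qquad Q_l=\sum_{j,k}e^{-l|t_j-t_k|}\cos l(\theta_j-\theta_k). \tag{B.5}
$$

Let $f_l(t)=\sum_{j:\,t_j\le t}e^{\mathrm il\theta_j}e^{-l(t-t_j)}$ and $s_l=\sum_je^{\mathrm il\theta_j}$. Termwise integration shows that

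$$
Q_l=2l\int_{-\eta}^\eta|f_l|^2dt+|f_l(\eta)|^2,\qquad s_l=l\int_{-\eta}^\eta f_l\,dt+f_l(\eta).
$$

By the Cauchy–Schwarz inequality, $Q_l\ge|s_l|^2/(1+l\eta)\ge0$.

For $|\theta|\le\pi/2$, we have $2\cos\theta-\cos2\theta\ge1$. Therefore $2|s_1|+|s_2|\ge n$, which implies $|s_1|^2+|s_2|^2/4\ge n^2/8$. Keep only $l=1,2$ in (B.5), and use $x^2\ge1/2$ and $\eta\ge\log n\ge1$. This gives

$$
\mathcal E\ge\frac{n^2}{64\eta}-2n\eta .
$$

By (B.4), we have $V\le\sqrt{V_1V_2}\,\exp(2n\eta-n^2/(128\eta))$ on $\mathcal B$. Now apply (B.1), sum over the types, and use $2^nn!\le e^{2n\eta}$. □

**Proof of Theorem 7.** Put $\eta=\sqrt n/40$ and $R=e^\eta/2$, and let $n$ be large. For Gaussian matrices with this normalization, $\|D\|$ and $\|D^{-1}\|/n$ are bounded in probability [21]. With probability tending to one, we therefore have $\kappa\le n^2$ and $\|D\|,\|D^{-1}\|\le R$.

Suppose that these bounds hold and that some design has $\sum_k\|S^k\|\le R$. Then $\|WD\|\le1+\|S\|\le R$, and so $\|W\|\le R^2$. For $\operatorname{Re}\zeta\ge0$, the Neumann series gives

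$$
\|(\zeta I+WD)^{-1}\|=\|((1+\zeta)I-S)^{-1}\|\le R .
$$

Round the $n$ entries $W_{\sigma(r),r}$ to nearest odd multiples of $R^{-3}$. The resulting matrix $W'$ is nonsingular, and

$$
\|W'D-WD\|\le R^{-2}\le\frac1{2R}.
$$

Hence $\|W'D\|\le2R$, and $\|(\zeta I+W'D)^{-1}\|\le2R$ whenever $\operatorname{Re}\zeta\ge0$. Since $2R=e^\eta$, the matrix $X=W'D$ satisfies the event of Lemma 11.

The matrix $W'$ belongs to a deterministic set with at most $n!\,(R^5+2)^n\le e^{6n\eta}$ elements. For each fixed element, the density of $W'D$ is invariant under right multiplication by orthogonal matrices. By Lemma 11, the probability that the event occurs for at least one element is at most

$$
\exp\Big(10n\eta-\frac{n^2}{128\eta}\Big)=\exp\big(-n^{3/2}/16\big),
$$

which tends to zero. □

## References

[1] G. Qu, N. Li, On the exponential stability of primal-dual gradient dynamics, IEEE Control Systems Letters 3 (2019) 43–48.

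[2] M.D. Mesarovic, D. Macko, Y. Takahara, Theory of Hierarchical, Multilevel, Systems, Academic Press, 1970.

[3] G. Cohen, Optimization by decomposition and coordination: a unified approach, IEEE Transactions on Automatic Control 23 (1978) 222–232.

[4] H. Scheu, W. Marquardt, Sensitivity-based coordination in distributed model predictive control, Journal of Process Control 21 (2011) 715–728.

[5] J.H. Wegstein, Accelerating convergence of iterative processes, Communications of the ACM 1 (6) (1958) 9–13.

[6] R. Schneider, R. Hannemann-Tamás, W. Marquardt, An iterative partition-based moving horizon estimator with coupled inequality constraints, Automatica 61 (2015) 302–307.

[7] M. Pierer von Esch, A. Völz, K. Graichen, Sensitivity-based distributed programming for non-convex optimization, arXiv:2503.10174, 2025.

[8] M. Pierer von Esch, A. Völz, K. Graichen, Enforcing convergence in sensitivity-based distributed programming via transformed primal-dual updates, arXiv:2509.15938, 2025.

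[9] M. Pierer von Esch, A. Völz, K. Graichen, An overview of sensitivity-based distributed optimization and model predictive control, arXiv:2512.08446, 2025.

[10] E.H. Bristol, On a new measure of interaction for multivariable process control, IEEE Transactions on Automatic Control 11 (1966) 133–134.

[11] P. Grosdidier, M. Morari, B.R. Holt, Closed-loop properties from steady-state gain information, Industrial & Engineering Chemistry Fundamentals 24 (1985) 221–235.

[12] S. Skogestad, I. Postlethwaite, Multivariable Feedback Control, second ed., Wiley, 2005.

[13] L.F. Bernardino, S. Skogestad, Decentralized control using selectors for optimal steady-state operation with changing active constraints, Journal of Process Control (2024).

[14] R. Dirza, S. Skogestad, Primal–dual feedback-optimizing control with override for real-time optimization, Journal of Process Control (2024).

[15] M.E. Fisher, A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proceedings of the Cambridge Philosophical Society 54 (1958) 417–425.

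[16] C.S. Ballantine, Stabilization by a diagonal matrix, Proceedings of the American Mathematical Society 25 (1970) 728–734.

[17] D. McFadden, On Hicksian stability, in: J.N. Wolfe (Ed.), Value, Capital, and Growth, Edinburgh University Press, 1968.

[18] A. Edelman, The probability that a random real Gaussian matrix has k real eigenvalues, related distributions, and the circular law, Journal of Multivariate Analysis 60 (1997) 203–232.

[19] G. Ben Arous, O. Zeitouni, Large deviations from the circular law, ESAIM: Probability and Statistics 2 (1998) 123–134.

[20] D. Liao-McPherson, M.M. Nicotra, I. Kolmanovsky, Time-distributed optimization for real-time model predictive control: stability, robustness, and constraint satisfaction, Automatica 117 (2020) 108973.

[21] A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM Journal on Matrix Analysis and Applications 9 (1988) 543–560.
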